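# Long-Run Limits and Particle Complexity of the Jarzynski-adjusted Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jarzynski-adjusted Langevin algorithm (JALA) corrects the unadjusted Langevin algorithm (ULA) by weights and resampling. With infinitely many particles it is exact at every step size. We study it with $N$ particles and $K$ iterations, in fixed dimension and with multinomial resampling.

First, we identify what it computes when $\log N\ll K\ll\sqrt N$, under growth and drift conditions and for parameters that vary slowly in a compact set. The limit is the posterior multiplied by the principal eigenfunction of the ULA kernel. It equals the posterior if and only if ULA is recurrent. Otherwise the marginal likelihood estimate decays exponentially, and training can converge to a wrong parameter.

Second, for a fixed target and resampling at every step, we bound from both sides the number of particles that keeps the marginal likelihood estimate above half its true value. For Gaussian targets this number is polynomial, exponential and doubly exponential in $K$ below, at and above the stability threshold. For potentials with regular growth of order $p>2$ it is triply exponential at every step size, and quasi-polynomial if gradients are clipped.

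Third, we repair the method for sufficiently steep potentials with polynomially bounded gradients. One extra factor in the weights restores a mean-squared gradient error of $O(1/N)$, outside an event of probability $O(Ke^{-cN})$, for any optimiser confined to a compact set.

## 1 Introduction

A latent variable model specifies a joint density $p_\theta(x,y)$ of latent variables $x\in\mathbb R^d$ and data $y$. It is fitted, and compared with other models, through the marginal likelihood

$$Z_\theta=p_\theta(y)=\int e^{-U(\theta,x)}\,\mathrm dx,\qquad U(\theta,x)=-\log p_\theta(x,y).$$

Maximum marginal likelihood estimation (MMLE) minimises $V(\theta)=-\log Z_\theta$. The gradient of $V$ is the mean of $\nabla_\theta U$ under the posterior $\pi_\theta=e^{-U(\theta,\cdot)}/Z_\theta$, so an optimiser needs a sampler that follows a moving posterior.

Many scalable methods use ULA for this purpose (De Bortoli et al., 2021; Kuntz et al., 2023) and inherit its step-size bias. Building on Carbone et al. (2023), Cuin, Carbone and Akyildiz (2025) remove the bias with Jarzynski weights. Their method, JALA-EM, is a sequential Monte Carlo (SMC) sampler that also estimates the marginal likelihood during training. Its analysis assumes that the weights have second moments bounded uniformly in time. Cuin et al. (2026) show that the infinite-particle version performs exact gradient descent, and leave the finite-particle theory open.

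This raises the question of whether reweighting can replace a Metropolis correction. A Metropolis-adjusted chain converges to its target even when ULA is transient (Roberts and Tweedie, 1996). Jarzynski's identity also holds at every step size, which suggests that JALA is equally robust. We show that it is not. The identity relies on particles arriving from arbitrarily far out in the tails, and a finite population soon runs out of them. The population then settles on a different law, without blowing up on the time scales we consider.

**Contributions.**

- In Section 2, we write JALA as a stochastic power iteration for the ULA kernel.
- In Section 3, under A1–A2, we identify the limit of JALA-EM for $\log N\ll K\ll\sqrt N$. The optimiser may be any rule that takes small steps in a compact set, and it may use the same particles. The limit is the posterior exactly when ULA is recurrent.
- In Section 4.1, we bound the number $N_\star(K)$ of particles needed for $K$ steps in terms of the excursions of one unweighted ULA run. The target is fixed and resampling occurs at every step. The table below lists the resulting rates.
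- In Section 4.2, we repair the algorithm for steep potentials (A3) by changing only the weights. Section 5 gives explicit examples.

In the table, $h$ is the step size and $\lambda$ is the largest eigenvalue of the Gaussian precision matrix.

| Target and step size | $N_\star(K)$ |
|---|---|
| Gaussian, $h\lambda<1$ | $O(K\log K)$ |
| Gaussian, $1\le h\lambda<2$ | $K^{h\lambda/(2-h\lambda)+o(1)}$ |
| Gaussian, $h\lambda=2$ | $\log N_\star\asymp K$ |
| Gaussian, $h\lambda>2$ | $\log N_\star\asymp(h\lambda-1)^{2K}$ |
| Regular growth of order $p>2$, any $h$ | $\log\log N_\star\asymp(p-1)^K$ |
| Regular growth of order $p>1$, clipped gradient, any $h$ | $\log N_\star\asymp(\log K)^p$ |

**Notation.** The parameter set $\Theta$ is compact, $U$ is $C^1$ in $(\theta,x)$, and $U_\theta=U(\theta,\cdot)$. Positive constants $c,C$ may change from line to line. They may depend on the model, the dimension and the fixed settings of the algorithm, but not on $N$, the iteration or the optimiser. We identify a function with the measure that has it as a Lebesgue density.

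## 2 Jarzynski-adjusted Langevin algorithm as a power iteration

Let $\mathsf n$ be the density of $\mathcal N(0,2hI)$. The ULA kernel is

$$P_\theta(x,x')=\mathsf n(x'-T_\theta x),\qquad T_\theta x=x-h\nabla_xU(\theta,x).$$

Given a backward Markov kernel $L_\theta$, the incremental weight of an SMC sampler (Del Moral et al., 2006) is

$$G_{k+1}(x,x')=\frac{e^{-U(\theta_{k+1},x')}L_{\theta_{k+1}}(x',x)}{e^{-U(\theta_k,x)}P_{\theta_k}(x,x')}.$$

The choice $L=P$ gives the Jarzynski factor $e^{A_{k+1}-A_k}$ of Cuin et al. (2025).

**Algorithm 1 (JALA-EM when $L=P$).** Fix $\tau\in(0,1]$. Draw $X_0^1,\dots,X_0^N$ independently from $\pi_{\theta_0}$, and set $w_0^i=1/N$ and $\hat Z_0=1$. For $k=0,1,\dots$:

1. Put $\eta_k=\sum_iw_k^i\delta_{X_k^i}$ and $g_k=\eta_k(\nabla_\theta U(\theta_k,\cdot))$. Choose $\theta_{k+1}\in\Theta$ by any rule based on the past.
2. Decide from the past whether to resample multinomially. Resampling is compulsory if $1/\sum_i(w_k^i)^2<\tau N$. Call the resulting weighted particles $(\bar X_k^i,\bar w_k^i)$.
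3. Draw $X_{k+1}^i\sim P_{\theta_k}(\bar X_k^i,\cdot)$ and put $G^i=G_{k+1}(\bar X_k^i,X_{k+1}^i)$.
4. Set $w_{k+1}^i\propto\bar w_k^iG^i$ and $\hat Z_{k+1}=\hat Z_k\sum_i\bar w_k^iG^i$.

Here $\hat Z_k$ estimates $Z_{\theta_k}/Z_{\theta_0}$. Let $\mathcal F_k$ contain everything up to the decision in step 2. Given $\mathcal F_k$, the weights $\bar w_k^i$ are known, the pairs $(\bar X_k^i,X_{k+1}^i)$ are independent, and

$$\sum_i\bar w_k^i\,\mathrm{Law}(\bar X_k^i\mid\mathcal F_k)=\eta_k,\qquad\sum_i(\bar w_k^i)^2\le\frac1{\tau N}.\tag{1}$$

For a measure $\nu$, write $L_\theta\nu$ for the function $x'\mapsto\int L_\theta(x',x)\,\nu(\mathrm dx)$.

**Proposition 1.** *The measures $\nu_k=\hat Z_ke^{U_{\theta_k}}\eta_k$ satisfy $\mathbb E[\nu_{k+1}\mid\mathcal F_k]=L_{\theta_{k+1}}\nu_k$.*

This follows from (1) by taking conditional expectations in

$$\nu_{k+1}(f)=\hat Z_k\sum_i\bar w_k^i\,e^{U(\theta_k,\bar X_k^i)}\,\frac{L_{\theta_{k+1}}(X_{k+1}^i,\bar X_k^i)}{P_{\theta_k}(\bar X_k^i,X_{k+1}^i)}\,f(X_{k+1}^i).\tag{2}$$

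**Remark 1.** The particles represent the posterior when $\nu_k$ approximates a constant function. Jarzynski's identity is the statement $L_\theta1=1$. However, a power iteration started from finitely many atoms need not converge to this particular eigenfunction.

## 3 The long-run limit of JALA-EM

In this section $L=P$. We make two assumptions.

**A1.** $\inf_\theta U(\theta,x)/|x|\to\infty$ as $|x|\to\infty$, and $|\nabla_\theta U(\theta,x)|\le Ce^{C|x|}$.

**A2.** There is a Lipschitz function $\ell:\mathbb R^d\to\mathbb R$ such that $\ell(T_\theta x)-\ell(x)\ge c|x|-C$ for all $\theta$ and $x$.

A2 allows stable, unstable and mixed behaviour at infinity. It holds in each of the following cases, with bounds uniform in $\theta$.

- If $|T_\theta x|\le a|x|+C$ with $a<1$, take $\ell=-|x|$. This covers smooth strongly convex potentials at stable step sizes.
- If $|T_\theta x|\ge a|x|-C$ with $a>1$, take $\ell=|x|$. This covers every step size when $|\nabla_xU|/|x|\to\infty$.
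- Suppose $\nabla_xU-\Lambda x$ is bounded, where $\Lambda\succ0$ has no eigenvalue $2/h$. Take $\ell=|x_+|-|x_-|$, where $x_\pm$ are the projections on the eigenspaces above and below $2/h$.

**Proposition 2.** *Under A2, $P_\theta$ has a positive eigenfunction $\phi_\theta$ with $\int\phi_\theta e^\ell\,\mathrm dx=1$, and only one. Its eigenvalue $\rho_\theta\in(0,1]$ is continuous in $\theta$. Exactly one of the following holds.*

1. *For every $\theta$, ULA is recurrent, $\rho_\theta=1$ and $\phi_\theta$ is constant.*
2. *For every $\theta$, ULA is transient, $\rho_\theta<1$ and $\phi_\theta$ is not constant.*

The proof is in Appendix B.1. Under A1 we can therefore define

$$\tilde\pi_\theta=\frac{\phi_\theta\,\pi_\theta}{\pi_\theta(\phi_\theta)},\qquad\tilde g(\theta)=\tilde\pi_\theta\big(\nabla_\theta U(\theta,\cdot)\big).$$

**Theorem 1.** *Assume A1–A2. Let $K_N/\log N\to\infty$ and $K_N/\sqrt N\to0$. Suppose $|\theta_{k+1}-\theta_k|\le v_N$ for a deterministic sequence $v_N\to0$. Let $\varphi_\theta(x)$ be jointly continuous with $|\varphi_\theta(x)|\le Ce^{C|x|}$. Then the following hold as $N\to\infty$.*

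*(a) For every $\varepsilon>0$,*

$$\max_{\log N\le k\le K_N}\mathbb P\big(|\eta_k(\varphi_{\theta_k})-\tilde\pi_{\theta_k}(\varphi_{\theta_k})|>\varepsilon\big)\to0.$$

*(b) In probability,*

$$\frac1{K_N}\Big(\log\hat Z_{K_N}-\sum_{k=1}^{K_N}\log\rho_{\theta_k}\Big)\to0.$$

*(c) If ULA is recurrent, then $\tilde\pi_\theta=\pi_\theta$, and (a) holds with no restriction on $|\theta_{k+1}-\theta_k|$.*

The proof is in Appendix B.2.

**Remark 2.** In the transient case, the error persists although the initial particles are exact posterior draws and $N$ may be an arbitrarily high power of $K$. The kernel that moves the particles enters the proof only through the positivity and continuity of its density. The limit is therefore decided by the backward kernel, which is often regarded as affecting only the variance.

The optimiser follows $\tilde g$ in place of $\nabla V$. Let $\operatorname{clip}$ denote projection on a ball that contains the range of $\tilde g$.

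**Corollary 1.** *Assume A1–A2, let $\Theta$ be convex, and let $K_N$ be as in Theorem 1. Suppose $\langle\tilde g(\theta),\theta-\tilde\theta\rangle\ge m|\theta-\tilde\theta|^2$ on $\Theta$, for some $\tilde\theta\in\Theta$ and $m>0$. Use the update*

$$\theta_{k+1}=\operatorname{proj}_\Theta\big(\theta_k-\gamma_N\operatorname{clip}(g_k)\big),\qquad\gamma_N\to0,\quad\gamma_NK_N\to\infty.$$

*Then $\theta_{K_N}\to\tilde\theta$ in mean square.*

## 4 Nonasymptotic bounds

### 4.1 The number of particles

Here we freeze $\theta$, drop it from the notation, and resample at every step $k\ge1$ but not at $k=0$. Then $\mathbb E\hat Z_k=1$, so Markov's inequality limits overestimation at any given time. We measure underestimation by

$$N_\star(K)=\min\Big\{N:\ \mathbb P\big(\min_{k\le K}\hat Z_k\ge\tfrac12\big)\ge\tfrac34\Big\}.$$

For the next theorem, $P$ and $L$ may be any positive transition densities. Let $(Y_n)$ be the Markov chain with kernel $L$ and $Y_0\sim\pi$, and let $\mu_n$ be the density of $Y_n$. Put

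$$r_n(x,x')=\frac{\mu_n(x')L(x',x)}{\pi(x)P(x,x')},\qquad q_K(s)=\mathbb P\Big(\max_{0\le n<K}r_n(Y_{n+1},Y_n)\le s\Big).$$

**Theorem 2.** *For all $N,K\ge1$, all $s,\varepsilon>0$ and all $z\in(0,1]$,*

$$\mathbb P\Big(\min_{k\le K}\hat Z_k\ge z\Big)\le\frac{q_K(s)+N/s}{z},\qquad\mathbb P\Big(\min_{k\le K}\hat Z_k<q_K(s)-\varepsilon\Big)\le\frac2\varepsilon\sqrt{\frac{K^3s}N}.$$

*In particular, $q_K(s)\le1/4$ implies $N_\star(K)\ge s/8$, and $q_K(s)\ge3/4$ implies $N_\star(K)\le\lceil1024K^3s\rceil$.*

For JALA, $(Y_n)$ is a plain ULA run, and the unknown densities $\mu_n$ can be removed. Let $L=P$ with $P(x,x')=\mathsf n(x'-Tx)$ for any measurable map $T$. Define

$$E_n=U(Y_{n+1})+\frac{|Y_n-TY_{n+1}|^2}{4h},$$

and let $e_K(t)$ be the $t$-quantile of $\max_{n<K}E_n$.

**Corollary 2.** *If $U$ is bounded below and $\int e^{-\delta U}<\infty$ for some $\delta\in(0,1)$, then*

$$(1-\delta)\,e_K(\tfrac15)-\log K-C_\delta\ \le\ \log N_\star(K)\ \le\ e_K(\tfrac34)+3\log K+C.$$

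Both results are proved in Appendix B.3. They say that the population must be large enough to reach the highest energy visited by the unadjusted chain.

We say that $U$ has *regular growth of order $p$* if $\langle\nabla U(x),x\rangle\ge c|x|^p$ and $|\nabla U(x)|\le C|x|^{p-1}$ for all large $|x|$.

**Theorem 3.** *For JALA, the following hold as $K\to\infty$.*

*(a) Let $\pi$ be Gaussian, let $\lambda$ be the largest eigenvalue of its precision matrix, and put $u=h\lambda$. Then*

$$\begin{aligned}N_\star(K)&=O(K\log K)&&\text{if }u<1,\\ N_\star(K)&=K^{u/(2-u)+o(1)}&&\text{if }1\le u<2,\\ \log N_\star(K)&\asymp K&&\text{if }u=2,\\ \log N_\star(K)&\asymp(u-1)^{2K}&&\text{if }u>2.\end{aligned}$$

*(b) If $U$ has regular growth of order $p>2$, then $\log\log N_\star(K)\asymp(p-1)^K$ for every $h>0$.*

*(c) Let $U$ have regular growth of order $p>1$. Replace $\nabla U$ by $\nabla U\min(1,\beta/|\nabla U|)$ in both the moves and the weights. Then $\log N_\star(K)\asymp(\log K)^p$ for all $h,\beta>0$.*

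The proof is in Appendix B.4. The usual rule $N\propto K$ thus fails well inside the stability region. At $h\lambda=1.8$, the exponent of $K$ is already $9$.

**Remark 3.** The lower bounds for $u\ge2$ and in (b) hold under any resampling rule in Algorithm 1, even if only $\hat Z_K$ is required to be accurate. Proposition 1 gives $\mathbb E[\hat Z_K\mid\mathcal F_0]=\eta_0(\mu_K/\pi)$. Hence, for every ball $D$,

$$\mathbb P(\hat Z_K\ge\tfrac12)\le N\pi(D^c)+2\,\mathbb P(Y_K\in D).$$

Take the radius to be the $1/10$-quantile of $|Y_K|$, whose order is found in Appendix B.4.

### 4.2 Restoring the Monte Carlo rate

Remark 2 suggests changing the backward kernel and keeping the moves. Fix any compact box $B$ with nonempty interior, and set

$$L_\theta(x',x)=\frac{P_\theta(x',x)\,\mathbf 1_B(x)}{P_\theta(x',B)}.\tag{3}$$

This multiplies the Jarzynski weight by $\mathbf 1_B(\bar X_k^i)/P_{\theta_{k+1}}(X_{k+1}^i,B)$. The denominator is a product of $d$ differences of normal distribution functions, and it needs no extra gradient. The target is still the posterior on all of $\mathbb R^d$. If every weight vanishes, the algorithm stops and keeps its current parameter.

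**A3.** $\nabla_xU$ and $\nabla_\theta U$ grow at most polynomially in $x$, uniformly in $\theta$, and

$$\liminf_{|x|\to\infty}\ \inf_\theta\frac{U(\theta,x)}{|x|^2}>\frac1{4h}.$$

For superquadratic potentials, the last condition holds at every step size.

**Theorem 4.** *Assume A3 and run Algorithm 1 with the kernel (3) and any optimiser. There are decreasing events $\mathcal G_k$, with $\mathbb P(\mathcal G_k^c)\le C(k+1)e^{-cN}$, on which the algorithm has not stopped and*

$$\mathbb E\big[|g_k-\nabla V(\theta_k)|^2\,\mathbf 1_{\mathcal G_k}\big]\le\frac CN,\qquad\mathbb E\Big[\Big|\log\hat Z_k-\log\frac{Z_{\theta_k}}{Z_{\theta_0}}\Big|^2\mathbf 1_{\mathcal G_k}\Big]\le\frac{Ck^2}N.$$

The proof is in Appendix B.5. Neither bound contains a step-size bias, and both allow $\theta_k$ to depend on the particles.

## 5 Examples

### 5.1 Gaussian posteriors

Let $\pi$ be Gaussian with precision eigenvalues $\lambda_j\ne2/h$. Work in centred eigencoordinates and put $a_j=1-h\lambda_j$. For a standard normal $\xi$ and $b\ge0$,

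$$\mathbb E\,e^{-b(ax+\sqrt{2h}\xi)^2/2}=(1+2hb)^{-1/2}\exp\Big(-\frac{ba^2x^2}{2(1+2hb)}\Big).$$

Take $b_j=(a_j^2-1)_+/(2h)$. Then $\exp(-\sum_jb_jx_j^2/2)$ is a positive eigenfunction, and it is integrable against $e^{|x_+|-|x_-|}$. By Proposition 2, $\tilde\pi$ is Gaussian with the correct mean and eigenvectors, and

$$\tilde\lambda_j=\max\Big(\lambda_j,\frac{h\lambda_j^2}2\Big),\qquad\rho=\prod_{j:\,h\lambda_j>2}\frac1{h\lambda_j-1}.$$

JALA therefore understates the posterior variance in every unstable direction.

### 5.2 Learning a prior precision

Let $x\sim\mathcal N(0,1/\theta)$ and $y\mid x\sim\mathcal N(x,1)$. Take $y=2$, $\Theta=[1/4,1]$ and $h=4$. Since $\partial_\theta U=(x^2-1/\theta)/2$, Section 5.1 gives

$$V'(\theta)=\frac{3\theta-1}{2\theta(1+\theta)^2},\qquad\tilde g(\theta)=\frac{(\theta-\frac12)(2-\theta)}{2\theta(1+\theta)^2}.$$

The maximum marginal likelihood estimate is $1/3$. Under the schedule of Corollary 1, JALA-EM converges to $1/2$, even when it starts at $1/3$.

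Now use the kernel (3) and a clipping ball that contains the range of $V'$. Theorem 4 and the proof of Corollary 1 then give convergence to $1/3$.

### 5.3 Model selection

Train two models for $K_N$ iterations under the hypotheses of Theorem 1, and compare their estimates $Z_{\theta_0}\hat Z_{K_N}$. Suppose ULA is recurrent for the first model and transient for the second. By Theorem 1(b), the first is selected with probability tending to one, whatever the true marginal likelihoods are.

## 6 Conclusions

Under A1–A2, Jarzynski weights remove the bias of a recurrent Langevin chain, but they replace the instability of a transient one by a persistent bias. The number of particles needed is governed by the excursions of the backward chain. For steep potentials, confining that chain restores the Monte Carlo rate while leaving the unstable moves in place.

**Limitations and future work.** Our constants can be exponential in the dimension. We treat multinomial resampling, whereas Cuin et al. (2025) implement systematic resampling. Theorem 1 gives no rate and does not cover $K\gtrsim\sqrt N$ or the critical case $h\lambda=2$.

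At small step sizes, the failure for superquadratic potentials can be too small to observe. If $T$ maps a ball of radius $R$ into the concentric ball of radius $R-r$, then $1-\rho\le\mathbb P(\sqrt{2h}|\xi|>r)$. The asymptotic regime of Theorem 3(b) may then begin very late.

## Appendix A. Discussion and comparisons

### A.1 Algorithmic comparison

Sivak et al. (2013) use work identities to correct integrator error. The transience of ULA for light-tailed targets is due to Roberts and Tweedie (1996). The doubly exponential growth of Euler iterates, used in Theorem 3(b), is the mechanism of Hutzenthaler et al. (2011).

The standard remedy in MMLE is to tame the drift (Johnston et al., 2024), which leaves a step-size bias. Theorem 3(c) shows that adding Jarzynski weights to a clipped drift does not give marginal likelihoods at polynomial cost when resampling occurs at every step. Under A3, the kernel (3) does.

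### A.2 Theoretical comparison

Our results show what happens when the moment assumption of Cuin et al. (2025) fails. For a fixed target, conditioning on $X_0$ gives $\mathbb Ee^{2A_K}\ge\int\mu_K^2/\pi$, which diverges whenever ULA is transient.

Stability theory for SMC gives sufficient conditions for particles to follow their infinite-particle flow. See Cérou et al. (2011), Whiteley (2012), Whiteley et al. (2012), and the recent time-uniform Lyapunov theory in arXiv:2612.36283. In the transient case of Theorem 1, the particles leave that flow. The closest precedent we know is the selection of the minimal quasi-stationary distribution by Fleming–Viot systems (Asselah et al., 2016; Champagnat and Villemonais, 2021), and we share the use of Lyapunov functions with that work. Our setting also has unbounded weights, feedback, and an initial law under which the Lyapunov function is not integrable. Finite-population cutoffs and anomalous exponents have analogues for travelling waves (Brunet and Derrida, 1997; Birzu et al., 2018).

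For $K=1$, Theorem 2 is a form of the result of Chatterjee and Diaconis (2018), whose truncation argument we carry through resampling. Block and Shetty (2026) also study the one-step problem. The means of the ratios $r_n$ appear in the asymptotic variance of Del Moral et al. (2006). Those means are infinite in most regimes of Theorem 3, which is why we use quantiles.

## Appendix B. Theoretical results

### B.1 Proof of Proposition 2

Put $\|\nu\|=\int e^\ell\,\mathrm d|\nu|$ and $J_\theta(x',x)=e^{\ell(x')-\ell(x)}P_\theta(x',x)$. By A2 and the Lipschitz property of $\ell$,

$$J_\theta(x',x)\le Ce^{-c|x'|}\,e^{C|x-T_\theta x'|}\,\mathsf n(x-T_\theta x')\le Ce^{-c|x'|}.\tag{4}$$

By dominated convergence, the map $(\theta,x)\mapsto J_\theta(\cdot,x)\in L^1(\mathrm dx')$ is continuous, and

$$\kappa(R):=\sup_{\theta,\ |x|>R}\int J_\theta(x',x)\,\mathrm dx'\to0\qquad(R\to\infty).\tag{5}$$

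So this map is uniformly continuous and has relatively compact range. It follows that $P_\theta$ is a compact operator for $\|\cdot\|$ and is norm-continuous in $\theta$. With $W=e^{-\ell}$, (4) also gives

$$|P_\theta\nu|\le C\|\nu\|\,W,\qquad P_\theta W(x)\le Ce^{-c|x|}W(x).\tag{6}$$

We use Jentzsch's theorem (Schaefer, 1974, Theorems V.5.2 and V.6.6). For a compact integral operator on $L^1$ with strictly positive kernel, the spectral radius is a positive, algebraically simple eigenvalue. It has strictly positive right and left eigenvectors, and the rest of the spectrum lies in a smaller disc.

Apply this on $L^1(e^\ell\mathrm dx)$ to obtain $\rho_\theta$, $\phi_\theta$ and a functional $\psi_\theta$ with $\psi_\theta(\phi_\theta)=1$. Extend $\psi_\theta$ to measures by $\psi_\theta(\nu)=\psi_\theta(P_\theta\nu)/\rho_\theta$. Applying $\psi_\theta$ to any positive eigenfunction shows that its eigenvalue is $\rho_\theta$, which gives uniqueness.

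An isolated simple eigenvalue and its spectral projection depend continuously on the operator (Kato, 1966, Section IV.3). Since $\Theta$ is compact,

$$\sup_\theta\sup_{\|\nu\|\le1}\big\|\rho_\theta^{-n}P_\theta^n\nu-\psi_\theta(\nu)\phi_\theta\big\|\to0.\tag{7}$$

Let $\chi(x)=(1-|x|)_+$. For $\nu\ge0$ we have $P_\theta\nu\ge c\,\nu(\chi)$ on the unit ball, and therefore

$$\psi_\theta(\nu)\ge c\,\nu(\chi).\tag{8}$$

By (6) and (7), $\rho_\theta^{-n}P_\theta^n(x,D)$ has a finite positive limit for each point $x$ and each ball $D$. Thus $\rho_\theta\le1$. Moreover, $\sum_nP_\theta^n(x,D)$ diverges, that is, ULA is recurrent, exactly when $\rho_\theta=1$. If $\rho_\theta<1$, then $\phi_\theta$ is not constant, because $P_\theta1=1$.

Suppose $\rho_\theta=1$, and let $f=\min(\phi_\theta,t)$ for some $t>0$. Then $P_\theta f\le f$ and $\psi_\theta(f-P_\theta f)=0$, so $P_\theta f=f$ almost everywhere. If both $\{\phi_\theta>t\}$ and $\{\phi_\theta<t\}$ had positive measure, positivity of the kernel would give $P_\theta f<f$. Hence $\phi_\theta$ is constant and $\int e^\ell<\infty$. Constants are then admissible eigenfunctions for every parameter, so the eigenvalue is $1$ throughout $\Theta$. ∎

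### B.2 Proofs of Theorem 1 and Corollary 1

Let $D_R$ be the centred ball of radius $R$. By A1, $\hat Z_k=\nu_k(e^{-U_{\theta_k}})\le C\|\nu_k\|$.

Let $f$ be bounded with compact support, and let $S$ be the part of the sum (2) whose parents $\bar X_k^i$ lie in $D_R$. Its $i$-th term is at most $C_{f,R}\hat Z_k\bar w_k^i$ in modulus. By (1),

$$\mathbb E\big[\,|S-\mathbb E[S\mid\mathcal F_k]|\ \big|\ \mathcal F_k\big]\le C_{f,R}\,\|\nu_k\|/\sqrt N.\tag{9}$$

**Step 1: a drift inequality.** Put $\mathcal R_k=\|\nu_k\|/\nu_k(\chi)$ and

$$a=\frac12\inf_{\theta,\ |x|\le1}\int P_\theta(x',x)\chi(x')\,\mathrm dx'>0.$$

Choose $R\ge1$ with $\kappa(R)\le a/2$. Let $S_{k+1}$ be the sum in (9) for $f=\chi$, and let $m_k$ be its conditional mean. Then

$$m_k\ge2a\,\nu_k(\chi),\qquad m_k\ge c\,\nu_k(e^\ell\mathbf 1_{D_R}).$$

By (9), the event $\Omega_{k+1}=\{S_{k+1}\ge m_k/2\}$ fails with conditional probability at most $C\mathcal R_k/\sqrt N$. On this event, $\nu_{k+1}(\chi)\ge m_k/2\ge a\,\nu_k(\chi)$. Proposition 1 and (5) give

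$$\mathbb E[\|\nu_{k+1}\|\mid\mathcal F_k]\le\kappa(R)\|\nu_k\|+C\nu_k(e^\ell\mathbf 1_{D_R}).$$

Dividing by $m_k/2$, we obtain

$$\mathbb E[\mathcal R_{k+1}\mathbf 1_{\Omega_{k+1}}\mid\mathcal F_k]\le\tfrac12\mathcal R_k+C.$$

By A1, for each $\varepsilon>0$ all initial particles lie in $D=D_{\varepsilon\log N}$ with probability tending to one. For small $\varepsilon$,

$$\mathbb E\,\nu_0(e^\ell\mathbf 1_D)=Z_{\theta_0}^{-1}\int_De^\ell\le CN^{1/4}.$$

Also, $\nu_0(\chi)$ converges in probability to a positive constant. So $\Omega_0=\{\mathcal R_0\le N^{1/3}\}$ has probability tending to one. With $\mathcal G_k=\Omega_0\cap\dots\cap\Omega_k$, it follows that

$$\mathbb E[\mathcal R_k\mathbf 1_{\mathcal G_k}]\le2^{-k}N^{1/3}+C,\qquad\mathbb P(\mathcal G_{K_N}^c)\le o(1)+C\,\frac{N^{1/3}+K_N}{\sqrt N}\to0.\tag{10}$$

The first bound is at most $C$ for $k\ge\frac12\log N$. Hence $\mathcal R_k$ is tight, uniformly over $\frac12\log N\le k\le K_N$.

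**Step 2: local errors.** Let $\mathcal C$ consist of the functions

$$x\mapsto\int b(x')J_\theta(x',x)\,\mathrm dx',\qquad\varphi_\theta e^{-U_\theta-\ell},\qquad e^{-U_\theta-\ell},\qquad\chi e^{-\ell},$$

for $\theta\in\Theta$ and measurable $|b|\le1$. By Appendix B.1, A1 and the Arzelà–Ascoli theorem, $\mathcal C$ is relatively compact in $C_0(\mathbb R^d)$. The seminorm $|\nu|_{\mathcal C}=\sup_{f\in\mathcal C}|\nu(e^\ell f)|$ satisfies

$$\|P_\theta\nu\|\le|\nu|_{\mathcal C}\le C\|\nu\|.$$

Put $\Delta_{k+1}=\nu_{k+1}-P_{\theta_{k+1}}\nu_k$. We claim that there are deterministic $\varepsilon_N\to0$ with

$$\mathbb E\big[|\Delta_{k+1}|_{\mathcal C}\mid\mathcal F_k\big]\le\varepsilon_N\|\nu_k\|.$$

Replace $\mathcal C$ by a finite $\varepsilon$-net of compactly supported functions. This costs at most $C\varepsilon\|\nu_k\|$ in conditional mean. For each function in the net, parents outside $D_R$ contribute at most $C\kappa(R)\|\nu_k\|$, and parents inside $D_R$ are covered by (9). Letting $N\to\infty$, then $R\to\infty$, then $\varepsilon\to0$ proves the claim.

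We have $|P_\theta\nu|_{\mathcal C}\le C|\nu|_{\mathcal C}$ and $\mathbb E[\|\nu_{k+1}\|\mid\mathcal F_k]\le C\|\nu_k\|$. Telescoping therefore gives

$$\mathbb E\big[\,|\nu_{j+m}-P_{\theta_{j+m}}\cdots P_{\theta_{j+1}}\nu_j|_{\mathcal C}\ \big|\ \mathcal F_j\big]\le mC^m\varepsilon_N\|\nu_j\|.\tag{11}$$

The telescoping is pathwise, so it remains valid when the parameters depend on the particles.

**Step 3: proof of (a).** Fix $n$ and let $\log N\le k\le K_N$. Put $j=k-n-1$ and $\bar\nu=\nu_j/\|\nu_j\|$. Since $v_N\to0$ and $P_\theta$ is norm-continuous, (11) shows that

$$\big|\,\nu_{j+m}/\|\nu_j\|-P_{\theta_k}^m\bar\nu\,\big|_{\mathcal C}\to0\qquad(m=n,\ n+1)$$

in probability, uniformly in $k$.

By (7), $\rho_{\theta_k}^{-m}P_{\theta_k}^m\bar\nu$ differs from $\psi_{\theta_k}(\bar\nu)\phi_{\theta_k}$ by an error that vanishes uniformly as $n\to\infty$. By (8), $\psi_{\theta_k}(\bar\nu)\ge c/\mathcal R_j$, and $\mathcal R_j$ is tight. The quantities $\rho_\theta$, $\int\phi_\theta e^{-U_\theta}$ and $\int\phi_\theta\chi$ are bounded below on $\Theta$. Take ratios, and let $N\to\infty$ and then $n\to\infty$. This proves (a), and also

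$$\frac{\nu_k(\chi)}{\nu_{k-1}(\chi)}-\rho_{\theta_k}\to0\tag{12}$$

in probability, uniformly over the same range.

**Step 4: proof of (b).** Let $I_k$ be the logarithm of the ratio in (12). On $\mathcal G_k$ we have $I_k\ge\log a$. For $k\ge\log N$, (10) gives

$$\mathbb E[e^{I_k}\mathbf 1_{\mathcal G_k}]\le C\,\mathbb E[\mathcal R_{k-1}\mathbf 1_{\mathcal G_{k-1}}]\le C.$$

So the variables $I_k\mathbf 1_{\mathcal G_k}$ are uniformly integrable. By (12), $\mathbb E[|I_k-\log\rho_{\theta_k}|\mathbf 1_{\mathcal G_k}]\to0$ uniformly over $\log N\le k\le K_N$.

Let $k_0=\lceil\log N\rceil$. On $\mathcal G_{k_0}$ we have $\nu_{k_0}(\chi)\ge a^{k_0}\nu_0(\chi)$. We also have $\mathbb E[\nu_{k_0}(\chi)\mid\mathcal F_0]\le C^{k_0+1}\|\nu_0\|$. Hence $\log\nu_{k_0}(\chi)=O_{\mathbb P}(\log N)$. Finally,

$$c\,\nu_k(\chi)\le\hat Z_k\le C\mathcal R_k\,\nu_k(\chi).$$

Summing $I_k$ over $k_0<k\le K_N$ and dividing by $K_N$ proves (b).

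**Step 5: proof of (c).** In the recurrent case $\int e^\ell<\infty$. Since $\ell$ is Lipschitz, $W(x)\to\infty$ as $|x|\to\infty$. By (6), $P_\theta W\le\frac12W+C$. The kernels also satisfy a common minorisation on each sublevel set of $W$.

Under these two conditions, Hairer and Mattingly (2011) show that each kernel contracts the seminorm

$$\sup_{x\ne x'}\frac{|f(x)-f(x')|}{2+bW(x)+bW(x')}$$

by a factor $\kappa_0<1$. Here $b>0$ and $\kappa_0$ depend only on the drift and minorisation constants.

With $j$ and $\bar\nu$ as in Step 3, put $f=P_{\theta_{j+1}}\bar\nu$ and $F=P_{\theta_{k-1}}\cdots P_{\theta_{j+2}}f$. By (6), $f\le CW$, so $|F-F(0)|\le C\kappa_0^nW$. Using (6) again,

$$\|P_{\theta_k}F-F(0)\|\le C\kappa_0^n.$$

By the drift inequality, a chain started at $0$ lies in a fixed ball with probability at least $1/2$ at any given time, for any parameter sequence. On that ball $f\ge c/\mathcal R_j$, so $F(0)\ge c/\mathcal R_j$. These two bounds replace (7) and (8) in Step 3. Together with (11), they prove (c). ∎

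**Proof of Corollary 1.** The errors $\operatorname{clip}(g_k)-\tilde g(\theta_k)$ are bounded. By Theorem 1(a), they tend to zero in $L^1$, uniformly over $\log N\le k\le K_N$. Since projection is nonexpansive, on this range

$$\mathbb E|\theta_{k+1}-\tilde\theta|^2\le(1-2m\gamma_N)\,\mathbb E|\theta_k-\tilde\theta|^2+o(\gamma_N).$$

Iterate, and use $\gamma_N(K_N-\log N)\to\infty$. ∎

### B.3 Proofs of Theorem 2 and Corollary 2

Let $\Gamma_k$ be $\hat Z_k$ times the weighted empirical measure of the ancestral paths $(x_0,\dots,x_k)$. Treat the initial draw as part of step $1$, so that $\Gamma_0=\pi$. Given the past, the $N$ paths at step $j$ are independent with law $(\Gamma_{j-1}/\hat Z_{j-1})\otimes P$. By induction, $\mathbb E\Gamma_k$ has density

$$\pi(x_k)\prod_{j=1}^kL(x_j,x_{j-1}),$$

which is the law of $(Y_k,\dots,Y_0)$.

For a horizon $k$, call step $j$ of a path *bad* if $r_{k-j}(x_{j-1},x_j)>s$. Let $F_j$ be the indicator that none of the first $j$ steps is bad. Then $\mathbb E\Gamma_k(F_k)=q_k(s)$.

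**First inequality.** Take the horizon $K$. Let $B_j$ count the paths at step $j$ whose first bad step is $j$. Using $\mathbf 1\{r>s\}\le(r/s)\mathbf 1\{r>s\}$,

$$\mathbb E[\hat Z_{j-1}B_j]\le\frac Ns\int(F_{j-1}-F_j)\,\mu_{K-j}(x_j)\prod_{i=1}^jL(x_i,x_{i-1})\,\mathrm dx_{0:j}.$$

The integral is the probability that $j$ is the first bad step of $(Y_K,\dots,Y_0)$. These probabilities sum to at most one.

Suppose $\min_{k\le K}\hat Z_k\ge z$. If some particle takes a bad step, then $\sum_j\hat Z_{j-1}B_j\ge z$. If none does, then $\Gamma_K(F_K)=\hat Z_K\ge z$. Markov's inequality gives the claim.

**Second inequality.** Fix a horizon $k\le K$. Define $H_k=1$ and

$$H_{j-1}(x)=\int P(x,x')\,G(x,x')\,\mathbf 1\{r_{k-j}(x,x')\le s\}\,H_j(x')\,\mathrm dx'.$$

By backward induction, $H_j\le\mu_{k-j}/\pi$. The process $M_j=\Gamma_j(F_jH_j)$ is a nonnegative martingale, with $M_0=q_k(s)\ge q_K(s)$ and $M_k\le\hat Z_k$.

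We can write $M_j=\hat Z_{j-1}N^{-1}\sum_i\zeta_j^i$, where the $\zeta_j^i$ are conditionally independent copies of $GF_jH_j$. They satisfy

$$0\le\zeta_j^i\le\min(s,r_{k-j}),\tag{13}$$

with $r_{k-j}$ evaluated at the last step of the $i$-th path. Hence the conditional variance of $M_j$ is at most $\hat Z_{j-1}sM_{j-1}/N$. For $b>0$, the martingale sum

$$\sum_{j\le k}(M_j-M_{j-1})\,\mathbf 1\{\hat Z_{j-1}\le b\}\tag{14}$$

therefore has variance at most $Kbs/N$.

Also $\mathbb P(\max_{j<K}\hat Z_j>b)\le K/b$. By Chebyshev's inequality and a union bound over $k$, the required probability is at most $K/b+K^2bs/(N\varepsilon^2)$. Optimising in $b$ proves the second inequality. The bounds on $N_\star$ follow with $z=1/2$ and $\varepsilon=1/4$. ∎

**Proof of Corollary 2.** Let $p_n$ be the joint density of $(Y_n,Y_{n+1})$, evaluated at that pair. Then $r_n(Y_{n+1},Y_n)$ is a fixed constant times $p_ne^{E_n}$. Since $\pi$ and $\mathsf n$ are bounded, $p_n\le C$. In the other direction,

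$$\mathbb P\big(p_n\le e^{-t-\delta E_n}\big)\le e^{-t}\iint e^{-\delta U(x)-\delta|x'-Tx|^2/4h}\,\mathrm dx'\,\mathrm dx=C_\delta e^{-t}.$$

Thus $\log r_n\le E_n+C$ always. With probability at least $19/20$, we also have $\log r_n\ge(1-\delta)E_n-\log K-C_\delta$ for all $n<K$. Apply the last sentence of Theorem 2. ∎

### B.4 Proof of Theorem 3

Write $Y_{n+1}=TY_n+\sqrt{2h}\,\xi_{n+1}$. A positive random sequence has *exact order* $a_K$ if its ratio to $a_K$ and the reciprocal of that ratio are both tight. Each fixed quantile is then $\asymp a_K$.

**(a), upper bound for $u<2$.** Centre $\pi$ and let $\Lambda$ be its precision matrix. ULA is reversible for the centred Gaussian $\mu$ with precision $\Lambda-h\Lambda^2/2$. Put

$$H(x)=\mu(x)/\pi(x)=c\,e^{h|\Lambda x|^2/4}.$$

Then $\pi\le C_0\mu$ for some $C_0$, and hence $\mu_n\le C_0\mu$ for all $n$. By reversibility,

$$r_n(x,x')=\frac{\mu_n(x')}{\mu(x')}\,H(x)\le C_0H(x).\tag{15}$$

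Fix $\alpha\in(1,2]$ with $\alpha<2/u$, so that $\pi(H^\alpha)<\infty$. Then

$$1-q_K(s)\le KC_0\,\mu(C_0H>s)\le CKs^{1-\alpha}.$$

Taking $s$ to be a large multiple of $K^{1/(\alpha-1)}$ gives $q_K(s)\ge3/4$.

Regard $H$ as a function of the endpoint of a path. Then $\Gamma_j(H)$ is a martingale with mean one, and $\hat Z_j\le C_0\Gamma_j(H)$. By Doob's inequality, $\max_j\hat Z_j\le b:=20C_0$ with probability at least $19/20$.

Reveal the particles in (14) one at a time. The increments are at most $bs/N$ in modulus. By (13) and (15), the predictable quadratic variation is, for every horizon $k\le K$, at most

$$\mathcal V=\frac bN\sum_{j<K}\Gamma_j\big(\min(s,C_0H)^2\big),\qquad\mathbb E\mathcal V\le\frac{CKs^{2-\alpha}}N\le\frac{Cs}N.$$

So $\mathcal V\le Cs/N$ with probability at least $19/20$, for a larger $C$.

Freedman's inequality (1975) applies to a martingale with increments bounded by $A$. It bounds the probability of a deviation below $-t$, with predictable variation at most $v$, by $\exp(-t^2/(2v+2At))$. Taking $t=1/4$ and summing over $k$,

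$$\mathbb P\big(\min_{k\le K}\hat Z_k<\tfrac12\big)\le\tfrac1{10}+Ke^{-cN/s}.$$

Hence $N_\star(K)=O(K^{1/(\alpha-1)}\log K)$. Take $\alpha=2$ if $u<1$, and let $\alpha\uparrow2/u$ otherwise.

**(a), lower bound for $u<2$.** For $n\ge K/2$, the covariances of $\mu_n$ and $\mu$ differ by $O(e^{-cK})$. Also $\max_{n\le K}|Y_n|^2=O_{\mathbb P}(\log K)$. So $\mu_n(Y_n)/\mu(Y_n)\to1$ in probability, uniformly over $K/2\le n<K$.

The coordinate with eigenvalue $\lambda$ has stationary variance $\sigma^2=1/(\lambda(1-u/2))$. Given the past, its value $m$ steps later is Gaussian with variance $\sigma^2(1-(1-u)^{2m})$. Fix $\varepsilon\in(0,1)$ and then a large $m$. For large $K$, the square of that value exceeds $2(1-\varepsilon)\sigma^2\log K$ with conditional probability at least $K^{-1+\varepsilon/2}$.

There are about $K/(2m)$ such trials after time $K/2$, so one succeeds with probability tending to one. By (15), with probability tending to one,

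$$\max_{n<K}\log r_n\ge\frac{h\lambda^2}4\cdot2(1-\varepsilon)\sigma^2\log K-C=(1-\varepsilon)\frac u{2-u}\log K-C.$$

Theorem 2 gives the lower bound.

**(a), the cases $u\ge2$.** For a Gaussian target,

$$c|Y_{n+1}|^2-C\le E_n\le C(1+|Y_n|^2+|Y_{n+1}|^2).$$

If $u=2$, the coordinates of $(-1)^nY_n$ with eigenvalue $\lambda$ are Gaussian random walks, and the other coordinates are stable. Both $|Y_K|^2$ and $\max_{n\le K}|Y_n|^2$ then have exact order $K$.

If $u>2$, the coordinates of $(1-u)^{-n}Y_n$ with eigenvalue $\lambda$ converge almost surely to nondegenerate Gaussians, and the others converge to zero. Both quantities then have exact order $(u-1)^{2K}$. In either case Corollary 2 concludes the proof.

**(b).** At infinity, $U(x)\asymp|x|^p$ and $|Tx|\asymp|x|^{p-1}$. Therefore

$$\log(2+|Y_{n+1}|)\le(p-1)\log(2+|Y_n|)+C+\log(1+|\xi_{n+1}|).$$

It follows that $(p-1)^{-n}\log(2+|Y_n|)$ is almost surely bounded.

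Choose $c_1$ and $R$ such that $|Tx|\ge2c_1|x|^{p-1}$ for $|x|\ge R$, and $c_1R^{p-2}\ge2$. Suppose $|Y_0|\ge R$ and $\sqrt{2h}|\xi_n|\le2^nR$ for all $n\ge1$. The second event has positive probability. By induction,

$$|Y_n|\ge2^nR,\qquad|Y_{n+1}|\ge c_1|Y_n|^{p-1}.$$

Thus $z_n=c_1^{1/(p-2)}|Y_n|$ satisfies $z_0>1$ and $z_{n+1}\ge z_n^{p-1}$.

From any state, the next state lies outside $D_R$ with probability bounded below. So the shift-invariant event $\{\liminf_n(p-1)^{-n}\log|Y_n|>0\}$ has probability bounded below from every state. By Lévy's zero–one law it has probability one. Hence $\log(2+|Y_K|)$ and $\log(2+|\max_{n<K}E_n|)$ have exact order $(p-1)^K$, and Corollary 2 applies.

**(c).** Now $|Tx-x|\le h\beta$ everywhere, and regular growth gives $|Tx|\le|x|-c$ for large $|x|$. The increments of $|Y_n|$ have uniformly Gaussian tails. Outside a ball their conditional mean is at most a negative constant. For small $t>0$ this gives a geometric drift inequality for $e^{t|x|}$, so $\sup_n\mathbb Ee^{t|Y_n|}<\infty$. Consequently $\max_{n\le K}|Y_n|=O_{\mathbb P}(\log K)$.

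For the reverse bound, split time into blocks of length $m=\lfloor\varepsilon\log K\rfloor$. Consider the event that every noise increment in a block moves the first coordinate by more than $h\beta+1$, in the direction of its sign at the start of the block. For small $\varepsilon$ this has conditional probability at least $K^{-1/2}$. It forces $|Y_n|\ge m$ at the end of the block. There are about $K/m$ blocks, so $\max_{n\le K}|Y_n|$ has exact order $\log K$.

Finally, $|Y_n-TY_{n+1}|\le2h\beta+\sqrt{2h}|\xi_{n+1}|$, which contributes only $O_{\mathbb P}(\log K)$ to $\max_{n<K}E_n$. Since $p>1$, the quantiles $e_K(t)$ are $\asymp(\log K)^p$. Apply Corollary 2. ∎

### B.5 Proof of Theorem 4

**Kernel bounds.** On $B$, the function $\log L_\theta(x',\cdot)$ is Lipschitz with constant $C(1+|T_\theta x'|)$. A probability density on $B$ whose logarithm is $A$-Lipschitz is at most $C(1+A)^d$. Differentiating the Gaussian factor and using A3, we get

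$$\|L_\theta(x',\cdot)\|_{C^d(B)}\le C(1+|x'|)^C,\qquad c\le L_\theta\le C\ \text{ on }B\times B.\tag{16}$$

For $x\in B$ we have $1/P_\theta(x,x')\le Ce^{|x'|^2/4h+C|x'|}$. By A3, the $i$-th term of (2) is therefore at most $C\hat Z_k\bar w_k^i$ in modulus whenever

$$|f|\le C(1+|\nabla_\theta U(\theta_{k+1},\cdot)|)\,e^{-U_{\theta_{k+1}}}.\tag{17}$$

This includes indicators of subsets of $B$.

Let $\sigma$ be the sum of the Lebesgue measures on the faces of $B$ that contain its lowest corner. These faces include $B$ itself and the corner, which has unit mass. Put

$$|\nu|_B=\int\big|\nu(\{x\in B:x\ge t\})\big|\,\sigma(\mathrm dt),$$

where $x\ge t$ is meant coordinatewise. The fundamental theorem of calculus in each coordinate gives $|\nu(f\mathbf 1_B)|\le\|f\|_{C^d(B)}|\nu|_B$, as in the Koksma–Hlawka inequality. Hence

$$|L_\theta\nu(x')|\le C(1+|x'|)^C\,|\nu|_B\qquad\text{for all }\theta.\tag{18}$$

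**Local errors.** Put $f_0=1/Z_{\theta_0}$ and $f_k=L_{\theta_k}\nu_{k-1}$ for $k\ge1$. Define

$$\Delta_k=\nu_k-f_k,\qquad z_k=\min_Bf_k,\qquad\delta_k=\frac{|\Delta_k|_B+|\Delta_k(e^{-U_{\theta_k}})|}{z_k}.$$

By (16), $z_{k+1}\asymp\nu_k(B)$ and $f_k(x)\le C(1+|x|)^Cz_k$.

Let $\mathcal G_k=\{\delta_0,\dots,\delta_k\le\delta_*\}$, where $\delta_*$ is a small constant. On $\mathcal G_k$ we have $\nu_k(B)\asymp z_k$ and $\hat Z_k\asymp z_k$. So the algorithm has not stopped, and $z_{k+1}\asymp z_k\asymp\hat Z_k$.

Condition on $\mathcal F_k$ and work on $\mathcal G_k$. By (1), (17) and Minkowski's inequality, $\mathbb E[\delta_{k+1}^2\mid\mathcal F_k]\le C/N$. Changing the $i$-th pair in (2) changes $\delta_{k+1}$ by at most $c_i=C\bar w_k^i$. McDiarmid's inequality (1989) bounds the probability of exceeding the mean by $t$ by $\exp(-2t^2/\sum_ic_i^2)$. Thus

$$\mathbb P(\delta_{k+1}>\delta_*\mid\mathcal F_k)\le Ce^{-cN}.$$

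The same bounds hold for $\delta_0$. Therefore

$$\mathbb P(\mathcal G_k^c)\le C(k+1)e^{-cN},\qquad\mathbb E[\delta_j^2\mathbf 1_{\mathcal G_k}]\le C/N\quad(j\le k).\tag{19}$$

**Propagation.** We have $f_{k+1}=L_{\theta_{k+1}}f_k+L_{\theta_{k+1}}\Delta_k$, and the first term is at least $z_k$. On $\mathcal G_k$, (18) gives

$$\max_B\big|\log f_{k+1}-\log L_{\theta_{k+1}}f_k\big|\le C\delta_k.$$

Let $o_k$ be the oscillation of $\log f_k$ on $B$, and let $t_k=\max_B|\log(Z_{\theta_0}f_k)|$. A kernel bounded between two positive constants contracts the oscillation of the logarithm by a factor $\kappa_1<1$ that depends only on their ratio (Birkhoff, 1957). Also, $L_\theta f_k$ is an average of values of $f_k$ on $B$. So, on $\mathcal G_k$,

$$o_{k+1}\le\kappa_1o_k+C\delta_k,\qquad t_{k+1}\le t_k+C\delta_k,\qquad o_0=t_0=0.$$

For $k\ge1$, put $\epsilon_k=o_{k-1}+\delta_{k-1}+\delta_k$. Then $\epsilon_k\le C\delta_*$ on $\mathcal G_k$. By (19) and Minkowski's inequality,

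$$\mathbb E[\epsilon_k^2\mathbf 1_{\mathcal G_k}]\le C/N,\qquad\mathbb E[t_{k-1}^2\mathbf 1_{\mathcal G_k}]\le Ck^2/N.\tag{20}$$

**Conclusion.** We have $z_{k-1}\le L_{\theta_k}f_{k-1}\le e^{o_{k-1}}z_{k-1}$ everywhere. With (18), this gives on $\mathcal G_k$

$$|f_k(x)/z_{k-1}-1|\le C\epsilon_k(1+|x|)^C\qquad(x\in\mathbb R^d).$$

Hence $\hat Z_k=z_{k-1}(Z_{\theta_k}+O(\epsilon_k))$. For small $\delta_*$,

$$\big|\log\hat Z_k-\log(Z_{\theta_k}/Z_{\theta_0})\big|\le t_{k-1}+C\epsilon_k,$$

and (20) proves the second bound of the theorem.

For the first bound, let $F=(\nabla_\theta U(\theta_k,\cdot)-\nabla V(\theta_k))\,e^{-U_{\theta_k}}$. Fisher's identity gives $\int F=0$. Hence, on $\mathcal G_k$,

$$|g_k-\nabla V(\theta_k)|=\frac{|\nu_k(F)|}{\hat Z_k}\le C\epsilon_k+C\,\frac{|\Delta_k(F)|}{z_{k-1}}.$$

The function $F$ is $\mathcal F_{k-1}$-measurable and satisfies (17) at step $k$. So the last term has conditional second moment at most $C/N$ on $\mathcal G_{k-1}$. Together with (20), this proves the first bound for $k\ge1$. For $k=0$, $g_0$ is an average of independent terms with finite variance, and $\hat Z_0=1$. ∎
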